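# A MEDIAN MANN ALGORITHM FOR COMMON FIXED POINT PROBLEMS IN $\ell_1$ AND A COMPLEXITY TRICHOTOMY FOR THE $\ell_p$ NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard iterative methods for a common fixed point of noncommuting nonexpansive operators need a strictly convex norm. This paper shows that the problem can nevertheless be solved in $\ell_1$. The algorithm takes a Mann step with an independent random relaxation in each coordinate, followed by a coordinatewise median. For every countable family of continuous quasi-nonexpansive operators on $\ell_p$, $1\le p<\infty$, having a common fixed point, it converges strongly to such a point almost surely.

For $m$ such operators on $\ell_1^d$ and a solution within distance $R$, a variant reaches residual $\varepsilon\le R$ with probability at least $2/3$ after $O(mdR^2/\varepsilon^2)$ evaluations. Together with lower bounds, this gives a trichotomy for two nonexpansive operators on $\ell_p^d$ at a fixed relative accuracy $\varepsilon/R\le1/3$. The randomized complexity is bounded in $d$ for $1<p<\infty$, lies between the orders $(d/\log d)^{1/3}$ and $d$ for $p=1$, and is at least exponential for $p=\infty$. In $c_0$, and in certain arbitrarily small renormings of $\ell_p$, no measurable algorithm converges strongly on all solvable pairs.

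**Key Words and Phrases:** Common fixed point problem, quasi-nonexpansive operator, strict convexity, strong convergence, randomized algorithm, oracle complexity.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65K15, 68Q25.

## 1. Introduction

Let $C$ be a nonempty subset of a real Banach space and let $Fix(T)$ be the fixed point set of an operator $T:C\to C$. The operator is *nonexpansive* if it is $1$-Lipschitz, and *quasi-nonexpansive* if
$$\|Tx-q\|\le\|x-q\|,\qquad x\in C,\ q\in Fix(T).$$
Given operators $T_1,T_2,\dots$, the common fixed point problem asks for a point of
$$\Gamma:=\bigcap_{j\ge1}Fix(T_j),\tag{1.1}$$
which is assumed to be nonempty.

In Hilbert spaces, Arfat, Kumam, Khan and Ngiamsunthorn [1] studied common solutions of a family of demicontractive fixed point problems, pseudomonotone equilibrium problems and a split common null point problem. All three are instances of (1.1) for quasi-nonexpansive operators. Their algorithm uses two standard devices. The first merges the family into a single operator, the $W$-mapping
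$$S=(1-\beta_1)Id+\beta_1T_1\big((1-\beta_2)Id+\beta_2T_2(\cdots)\big)\tag{1.2}$$
of Shimoji and Takahashi [18]. The second is the shrinking projection step of Takahashi, Takeuchi and Kubota [20], whose basic form is
$$C_{k+1}=\{z\in C_k:\|y_k-z\|\le\|x_k-z\|\},\qquad x_{k+1}=P_{C_{k+1}}x_1.\tag{1.3}$$
It supplies the strong convergence that the Mann iteration lacks [10]; see also [2].

Both devices depend on the geometry of the norm. The identity $Fix(S)=\Gamma$ is proved under strict convexity, as is Bruck's corresponding identity for convex combinations [3]. The sets in (1.3) need not be convex outside Hilbert spaces. In $\ell_1$ both devices break down. Yet this is the natural norm for conservative monotone models, since operators preserving order and total mass are $\ell_1$-nonexpansive [8].

The known results without strict convexity concern more special situations.

- For one nonexpansive operator with a fixed point, the Halpern iteration has residual $O(1/k)$ in every normed space [7].
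- For one contraction of a cube in $\ell_p^d$, polynomially many evaluations in $d$ and $\log(1/\varepsilon)$ suffice, including for $p=1$ and $p=\infty$ [5, 11]. Lower bounds for one operator appear in [21].
- Ishikawa [12] and Suzuki [19] treat families in general Banach spaces, but the operators must commute and the domain must be compact.
- On the discrete cube, Feder [9] described the fixed points of a Hamming-nonexpansive map by a 2-satisfiability instance.

We ask whether (1.1) itself requires strict convexity, or only the methods do. We prove the following.

1. One algorithm, evaluating one operator per iteration and storing three vectors between iterations, converges strongly almost surely in every $\ell_p$, $1\le p<\infty$. It applies to any countable family of continuous quasi-nonexpansive operators with $\Gamma\ne\emptyset$, defined on the whole space or on a product of intervals. No commutativity, compactness or demiclosedness is assumed (Theorem 3.1).

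2. For finite families in $\ell_1$, a variant has a dimension-free complexity bound for the Euclidean residual. This gives a bound linear in $d$ for the $\ell_1^d$ residual (Theorem 3.5).

3. For two nonexpansive operators, polynomial growth in $d$ is unavoidable in $\ell_1^d$, and exponential growth is unavoidable in $\ell_\infty^d$ (Theorem 4.2).

4. In $c_0$, and after suitable arbitrarily small changes of the $\ell_p$ norm, no measurable algorithm converges strongly on all solvable pairs (Theorem 4.3).

In a separable Hilbert space, a deterministic version solves the combined problem of [1] without (1.2) or (1.3). It needs only norm continuity of the bifunctions and a closedness condition on the demicontractive operators (Corollary 3.4).

The idea in $\ell_1$ comes from Papadimitriou's random walk for 2-satisfiability [16]. The distance to a solution need not decrease. It is enough that it does not increase in the mean and keeps fluctuating until a solution is reached. Random coordinate updates and stochastic Fejér sequences in Hilbert spaces were studied by Combettes and Pesquet [6]. Here the variance of the update takes over the role of strict convexity. Strong convergence comes from a second observation: sorting three vectors coordinate by coordinate preserves the sum of the $p$-th powers of their distances to every point.

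## 2. Preliminaries

We write $x(i)$ for the coordinates of a real sequence $x$, and inequalities between vectors are coordinatewise. In Sections 2 and 3, $\ell_p$ may also be the finite-dimensional space $\ell_p^d$. A *box* is a nonempty set $\{x\in\ell_p:x(i)\in I_i\text{ for all }i\}$, where the $I_i$ are closed, possibly unbounded, intervals. The whole space and its positive cone are boxes.

We call $Id-T$ *closed at the origin* if $x_n\to x$ and $x_n-Tx_n\to0$, both in norm, imply $Tx=x$. This holds when $T$ is continuous, and also when $Id-T$ is demiclosed at the origin.

Given a filtration $(\mathcal F_k)$, the symbols $\mathbb E_k$ and $\operatorname{Var}_k$ denote conditional expectation and variance.

**Lemma 2.1.** *Let $1\le p<\infty$ and let $l\le u$ in $\ell_p$. On $[l,u]=\{x:l\le x\le u\}$, coordinatewise convergence implies norm convergence. In particular, $[l,u]$ is compact.*

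*Proof.* Apply dominated convergence and a diagonal argument. □

**Lemma 2.2.** *If $\theta$ is uniform on $[\frac12,1]$, then $\operatorname{Var}|a+\theta v|\ge v^2/192$ for all $a,v\in\mathbb R$.*

*Proof.* For $v\ne0$, the variable $\xi=|\theta+a/v|$ has density at most $4$. Hence $\mathbb P(|\xi-\mathbb E\xi|>s)\ge1-8s$, and
$$\operatorname{Var}\xi\ge\int_0^{1/8}2s(1-8s)\,ds=\frac1{192}.\qquad\square$$

The next lemma is a standard kind of stopping time estimate.

**Lemma 2.3.** *Let $(\Psi_k)_{k\ge1}$ be a nonnegative supermartingale such that $\Psi_1$ is constant and $\Psi_{k+1}\le2\Psi_k$. Almost surely, $(\Psi_k)$ converges and $\sum_k(\Psi_k-\mathbb E_k\Psi_{k+1})<\infty$. Moreover,*
$$\mathbb P\Big(\sum_{k\ge1}\operatorname{Var}_k\Psi_{k+1}>t\Big)\le\frac{4\Psi_1}{\sqrt t},\qquad t>0.\tag{2.1}$$

*Proof.* Convergence is Doob's theorem. The first series has nonnegative terms and expectation at most $\Psi_1$.

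Put $M=\sqrt t/2$. We may assume $M\ge\Psi_1$, since otherwise (2.1) is trivial. Let $\tau=\inf\{k:\Psi_k>M\}$. The maximal inequality gives $\mathbb P(\tau<\infty)\le\Psi_1/M$, and the stopped sequence stays in $[0,2M]$. On this interval $h(s)=s(4M-s)$ is nonnegative and increasing. On the event $\{k<\tau\}$,
$$\mathbb E_kh(\Psi_{k+1})=h(\mathbb E_k\Psi_{k+1})-\operatorname{Var}_k\Psi_{k+1}\le h(\Psi_k)-\operatorname{Var}_k\Psi_{k+1}.$$
Summing gives $\mathbb E\sum_{k<\tau}\operatorname{Var}_k\Psi_{k+1}\le h(\Psi_1)\le4M\Psi_1$. By Markov's inequality, the probability in (2.1) is at most $\Psi_1/M+4M\Psi_1/t=4\Psi_1/\sqrt t$. □

A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. Identified with their indicator functions, the trees form a compact metrizable space.

**Lemma 2.4** ([14, Section 27.A]). *The set of trees having an infinite branch is not Borel.*

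## 3. Algorithm and convergence analysis

Let $1\le p<\infty$, let $C\subseteq\ell_p$ be a box and let $T_j:C\to C$ for $j\ge1$. A finite family is included by repeating its members. Whenever random steps are used, the operators are taken to be Borel measurable. Our hypotheses are:

- (H1) $\Gamma=\bigcap_jFix(T_j)\ne\emptyset$;
- (H2) $\|T_jx-q\|_p\le\|x-q\|_p$ for all $j$, $x\in C$ and $q\in\Gamma$;
- (H3) each $Id-T_j$ is closed at the origin.

Continuous quasi-nonexpansive operators with a common fixed point satisfy all of them.

**Theorem 3.1.** *Assume (H1)-(H3), and let $(j_k)$ be a fixed sequence of indices satisfying:*

- (C1) *for each $j$ there is $M_j$ such that $j$ occurs among any $M_j$ consecutive terms of $(j_k)$.*

*Then, almost surely, the sequence $(x_k)$ of Algorithm 1 converges in the norm of $\ell_p$ to a point of $\Gamma$. If $p>1$, the conclusion also holds for the deterministic choice $\theta_k(i)\equiv\frac12$.*

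**Remark 3.2.** Condition (C1) holds with $M_j=2^j$ if $2^{j_k-1}$ is the largest power of $2$ dividing $k$. The algorithm does not use $p$, and it commutes with positive rescalings of the coordinates. The theorem therefore holds for weighted $\ell_p$ norms, even when the exponent and the weights are unknown.

---

**Algorithm 1** A Median Mann Algorithm

**Initialization:** Choose $x_1\in C$ and set $l_1=u_1=x_1$.

**Iterative Steps:** Given $l_k\le x_k\le u_k$, proceed as follows.

**Step 1.** Draw independent numbers $\theta_k(i)$, uniform on $[\frac12,1]$ and independent of the past. Compute
$$y_k=T_{j_k}x_k,\qquad z_k(i)=(1-\theta_k(i))\,x_k(i)+\theta_k(i)\,y_k(i).$$

**Step 2.** Compute, coordinate by coordinate,
$$l_{k+1}=\min(l_k,z_k),\qquad x_{k+1}=\operatorname{median}(l_k,z_k,u_k),\qquad u_{k+1}=\max(u_k,z_k).$$

Increase $k$ by one and return to **Step 1**.

---

All these vectors belong to $C$, because $C$ is a box. Let $\mathcal F_k$ be generated by $\theta_1,\dots,\theta_{k-1}$. Put $v_k=y_k-x_k$ and
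$$\Psi_k(q)=\|l_k-q\|_p^p+\|x_k-q\|_p^p+\|u_k-q\|_p^p.$$
For $\theta$ distributed as $\theta_k(i)$, define
$$G(a,b)=\mathbb E\big[(1-\theta)|a|^p+\theta|b|^p-|(1-\theta)a+\theta b|^p\big].$$
This function is continuous and nonnegative. If $p>1$, it vanishes only for $a=b$.

**Lemma 3.3.** *Assume (H1) and (H2), let $q\in\Gamma$, and allow each $j_k$ to be $\mathcal F_k$-measurable. Then $\Psi_{k+1}(q)\le2\Psi_k(q)$ and*
$$\mathbb E_k\Psi_{k+1}(q)\le\Psi_k(q)-\sum_iG\big(x_k(i)-q(i),\,y_k(i)-q(i)\big).\tag{3.1}$$
*Both inequalities also hold for $\theta_k(i)\equiv\frac12$. For $p=1$ and random steps, with $R=\operatorname{dist}(x_1,\Gamma)$ measured in $\ell_1$,*
$$\mathbb P\Big(\sum_{k\ge1}\|v_k\|_2^2>t\Big)\le\frac{170R}{\sqrt t},\qquad t>0.\tag{3.2}$$

*Proof.* In each coordinate, $(l_{k+1},x_{k+1},u_{k+1})$ is a permutation of $(l_k,z_k,u_k)$. Consequently,
$$\Psi_{k+1}(q)=\Psi_k(q)+\|z_k-q\|_p^p-\|x_k-q\|_p^p.\tag{3.3}$$
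Since $z_k(i)$ lies between $x_k(i)$ and $y_k(i)$, hypothesis (H2) gives
$$\|z_k-q\|_p^p\le\|x_k-q\|_p^p+\|y_k-q\|_p^p\le2\|x_k-q\|_p^p.$$
Thus $\Psi_{k+1}(q)\le2\Psi_k(q)$. In particular, each $\Psi_k(q)$ is a bounded random variable.

All coordinates have the same mean relaxation $\bar\theta=\mathbb E\theta$. Therefore
$$\mathbb E_k\|z_k-q\|_p^p=(1-\bar\theta)\|x_k-q\|_p^p+\bar\theta\|y_k-q\|_p^p-\sum_iG\big(x_k(i)-q(i),y_k(i)-q(i)\big).$$
Together with (H2) and (3.3), this proves (3.1).

Now let $p=1$. Given $\mathcal F_k$, the terms of $\|z_k-q\|_1$ are independent and dominated by a summable sequence. By (3.3) and Lemma 2.2,
$$\operatorname{Var}_k\Psi_{k+1}(q)=\sum_i\operatorname{Var}_k\big|x_k(i)-q(i)+\theta_k(i)v_k(i)\big|\ge\frac{\|v_k\|_2^2}{192}.$$
Apply (2.1) at the level $t/192$, with $\Psi_1(q)=3\|x_1-q\|_1$. Since $12\sqrt{192}<170$, taking the infimum over $q\in\Gamma$ proves (3.2). □

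*Proof of Theorem 3.1.* Choose a countable dense subset $\Gamma_0$ of $\Gamma$ and a point $q_0\in\Gamma_0$. By Lemmas 2.3 and 3.3, the following hold with probability one:

- $(\Psi_k(q))$ converges for every $q\in\Gamma_0$;
- $\sum_k\sum_iG(x_k(i)-q_0(i),y_k(i)-q_0(i))<\infty$;
- if $p=1$, then $\sum_k\|v_k\|_2^2<\infty$.

We fix such an outcome and argue in four steps.

**Step 1.** The iterates stay in a compact set.

The sequence $(l_k)$ is nonincreasing and $(u_k)$ is nondecreasing. Both are bounded in $\ell_p$, since $(\Psi_k(q_0))$ is bounded. By Fatou's lemma their coordinatewise limits $l,u$ belong to $\ell_p$. All of $l_k,x_k,z_k,u_k$ lie in $[l,u]$. By Lemma 2.1 this set is compact, and
$$\|l_k-l\|_p\to0,\qquad\|u_k-u\|_p\to0.\tag{3.4}$$

**Step 2.** We have $\|v_k\|_p\to0$ and $\|x_{k+1}-x_k\|_p\to0$.

First, $v_k(i)\to0$ for each $i$. For $p=1$ this follows from $\sum_k\|v_k\|_2^2<\infty$. For $p>1$, the pairs $(x_k(i)-q_0(i),y_k(i)-q_0(i))$ are bounded and $G$ tends to zero along them. All their cluster points therefore lie on the diagonal.

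Since $\theta_k(i)\ge\frac12$, we also have $|v_k|\le2|z_k-x_k|\le2(u-l)$. Lemma 2.1 now gives $\|v_k\|_p\to0$.

The number $x_{k+1}(i)$ is the projection of $z_k(i)$ onto $[l_k(i),u_k(i)]$, and this interval contains $x_k(i)$. Hence $|x_{k+1}-x_k|\le|z_k-x_k|\le|v_k|$, which proves the second assertion.

**Step 3.** There is a strong cluster point in $\Gamma$.

By Step 1, a subsequence $(x_{k_n})$ converges strongly to some $\bar x\in C$. Fix $j$. By (C1) there are $k_n'\in[k_n,k_n+M_j)$ with $j_{k_n'}=j$. Step 2 shows that $x_{k_n'}\to\bar x$ and $x_{k_n'}-T_jx_{k_n'}\to0$. By (H3), $T_j\bar x=\bar x$. Thus $\bar x\in\Gamma$.

**Step 4.** The whole sequence converges to $\bar x$.

By (3.4) and the convergence of $(\Psi_k(q))$, the sequence $(\|x_k-q\|_p)$ converges for each $q\in\Gamma_0$. The functions $q\mapsto\|x_k-q\|_p$ are all $1$-Lipschitz, so it converges for each $q\in\Gamma$. For $q=\bar x$ the limit is zero, by Step 3. □

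The case $p=2$ covers the combined problem of [1]. Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $K\subseteq\mathcal H_1$ be nonempty, closed and convex. Consider the following data.

- Operators $S_j:K\to K$, $j\ge1$, with $Id-S_j$ closed at the origin, which are demicontractive with constants $\kappa_j\in[0,1)$:
$$\|S_jx-q\|^2\le\|x-q\|^2+\kappa_j\|x-S_jx\|^2,\qquad x\in K,\ q\in Fix(S_j).$$

- Norm-continuous bifunctions $g_1,\dots,g_M:K\times K\to\mathbb R$, convex in the second variable. They are pseudomonotone, meaning that $g_i(x,y)\ge0$ implies $g_i(y,x)\le0$. For some $c_1,c_2\ge0$ they satisfy
$$g_i(x,y)+g_i(y,z)\ge g_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
We write $EP(g_i)=\{x\in K:g_i(x,y)\ge0\text{ for all }y\in K\}$.

- Maximal monotone operators $A_1,A_2$ on $\mathcal H_1,\mathcal H_2$, with resolvents $J_r=(Id+A_r)^{-1}$, and a bounded linear operator $\hbar:\mathcal H_1\to\mathcal H_2$. We write $\Omega=\{x\in A_1^{-1}0:\hbar x\in A_2^{-1}0\}$.

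Choose $\gamma,\delta>0$ with $2\gamma\max(c_1,c_2)<1$ and $\delta\|\hbar\|^2<2$. For $x\in\mathcal H_1$, put $b=P_Kx$ and define
$$\begin{aligned}
U_jx&=\kappa_jb+(1-\kappa_j)S_jb,\\
w&=\arg\min_{y\in K}\{\gamma g_i(b,y)+\tfrac12\|y-b\|^2\},\\
E_ix&=\arg\min_{y\in K}\{\gamma g_i(w,y)+\tfrac12\|y-b\|^2\},\\
Bx&=J_1\big(x+\delta\hbar^*(J_2-Id)\hbar x\big).
\end{aligned}$$
Here $E_i$ is the extragradient operator of [17] and $B$ is the operator of [4].

**Corollary 3.4.** *Suppose that $\mathcal H_1$ is separable and that*
$$\Gamma=\Omega\cap\bigcap_iEP(g_i)\cap\bigcap_jFix(S_j)\ne\emptyset.$$
*Apply Algorithm 1 to the family $B,E_1,\dots,E_M,U_1,U_2,\dots$, with (C1) and $\theta_k(i)\equiv\frac12$, in the coordinates of any orthonormal basis. Then $(x_k)$ converges strongly to a point of $\Gamma$.*

*Proof.* We identify the fixed point sets and verify (H2) and (H3) on $C=\mathcal H_1$.

For $q\in Fix(S_j)$, expanding the square gives $\|U_jx-q\|\le\|b-q\|\le\|x-q\|$. If $x_n\to x$ and $U_jx_n\to x$, then $x\in K$, $P_Kx_n\to x$ and $(Id-S_j)P_Kx_n\to0$. Hence $x\in Fix(S_j)$. This proves (H3) and $Fix(U_j)=Fix(S_j)$.

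The assumptions on $g_i$ imply $g_i(x,x)=0$. The optimality conditions for $w$ and $e=E_ix$ state that, for all $y\in K$,
$$\begin{aligned}
\gamma\big(g_i(b,y)-g_i(b,w)\big)&\ge\langle b-w,y-w\rangle,\\
\gamma\big(g_i(w,y)-g_i(w,e)\big)&\ge\langle b-e,y-e\rangle.
\end{aligned}\tag{3.5}$$
Take $y=e$ in the first and $y=q\in EP(g_i)$ in the second, and add. Using $g_i(w,q)\le0$ and the Lipschitz-type inequality, we obtain the estimate of [17]:
$$\|e-q\|^2\le\|b-q\|^2-(1-2\gamma c_1)\|b-w\|^2-(1-2\gamma c_2)\|w-e\|^2.\tag{3.6}$$
This gives (H2) and $EP(g_i)\subseteq Fix(E_i)$. If $x_n\to x$ and $E_ix_n\to x$, then $x\in K$ and $b_n\to x$, and (3.6) gives $w_n\to x$. The first inequality in (3.5) then yields $x\in EP(g_i)$. This proves (H3) and $Fix(E_i)=EP(g_i)$.

Finally, $B$ is continuous. For $q\in\Omega$, firm nonexpansiveness of the resolvents gives
$$\|Bx-q\|^2\le\|x-q\|^2-\delta(2-\delta\|\hbar\|^2)\|(J_2-Id)\hbar x\|^2;$$
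see [1, (3.4)-(3.5)]. Hence (H2) holds and $Fix(B)=\Omega$. Theorem 3.1 applies. □

Choosing the first operator whose residual is too large gives a terminating variant.

---

**Algorithm 2** A Median Mann Algorithm with a Stopping Rule

**Initialization:** Given $T_1,\dots,T_m$ and tolerances $\varepsilon_1,\dots,\varepsilon_m>0$, choose $x_1\in C$ and set $l_1=u_1=x_1$.

**Step 1.** Evaluate $T_1x_k,T_2x_k,\dots$ up to the first $j\le m$ with $\|x_k-T_jx_k\|_2>\varepsilon_j$. If there is none, return $x_k$.

**Step 2.** Perform one iteration of Algorithm 1 with $j_k=j$. Increase $k$ by one and return to **Step 1**.

---

**Theorem 3.5.** *Let $p=1$, let $T_1,\dots,T_m$ satisfy (H1) and (H2), and let $R$ be the $\ell_1$ distance from $x_1$ to $\Gamma$. For each $\alpha\in(0,1)$, with probability at least $1-\alpha$, Algorithm 2 stops after at most*
$$m+\Big(\frac{170R}{\alpha}\Big)^2\max_{j\le m}\frac{j}{\varepsilon_j^2}$$
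*evaluations. Its output satisfies $\|x-T_jx\|_2\le\varepsilon_j$ for all $j\le m$.*

*In $\ell_1^d$, the choice $\varepsilon_j=\varepsilon/\sqrt d$ gives $\max_j\|x-T_jx\|_1\le\varepsilon$, with the same probability, after at most $m+md\,(170R/(\alpha\varepsilon))^2$ evaluations.*

*Proof.* If the algorithm stops, continue it formally with $y_k=x_k$. This leaves the three vectors unchanged, and Lemma 3.3 still applies.

Put $\Lambda=\max_jj/\varepsilon_j^2$. An iteration that does not stop uses $j_k\le\Lambda\varepsilon_{j_k}^2<\Lambda\|v_k\|_2^2$ evaluations, and the final test uses $m$. The total is therefore at most $m+\Lambda\sum_k\|v_k\|_2^2$. Apply (3.2) with $t=(170R/\alpha)^2$. The last assertion follows from $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$. □

The algorithm does not need to know $R$. In dimension $d$, it uses $O(d)$ arithmetic operations and random numbers per evaluation.

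## 4. Examples and complexity results

In this section an *algorithm* is any sequence of Borel rules that use a random seed and the earlier answers to choose an index $j$, a point at which $T_j$ is evaluated, and an output. Answers are exact, and there is no restriction on memory or computation.

**Example 4.1.** Let $Y$ be a Banach space and $\eta>0$. Call a norm on $X=Y\times\mathbb R$ *$\eta$-flat* if $\|(y,s)\|\ge\|y\|_Y$, with equality whenever $|s|\le\eta\|y\|_Y$. The spaces $c_0$ and $\ell_\infty^d$, $d\ge2$, are $1$-flat. So is $\ell_1^2$ in suitable coordinates, because
$$\max(|y|,|s|)=\tfrac12|y+s|+\tfrac12|y-s|.\tag{4.1}$$
On $\ell_p$, the norm $\max\{\|y\|_p,\|(y,s)\|_p/(1+\eta)\}$ is $\eta$-flat and lies within a factor $1+\eta$ of the usual norm.

For a $1$-Lipschitz function $f:Y\to\mathbb R$, define
$$T_1(y,s)=(y,0),\qquad T_2(y,s)=(y,\eta f(y)).\tag{4.2}$$
Both operators are nonexpansive in every $\eta$-flat norm, and $\Gamma=f^{-1}(0)\times\{0\}$.

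Both also preserve $y$. A method that starts from one point, applies the operators and forms affine combinations can therefore never change $y$. This includes the Mann, Ishikawa and $W$-mapping iterations, the Halpern iteration anchored at $x_1$, and their inertial versions with $x_0=x_1$. In $\ell_1^2$, with $f(y)=|y-1|$ and $x_1=0$, none of them approaches $\Gamma$. Algorithm 1, run in the standard coordinates of $\ell_1^2$, converges almost surely to its unique point.

Now consider all pairs of nonexpansive operators on $\ell_p^d$ that have a common fixed point in the closed unit ball. Let $Q_p(d,\varepsilon)$ be the least $N$ for which some algorithm, on every such pair, makes at most $N$ evaluations and with probability at least $2/3$ returns $x$ with
$$\max_{j=1,2}\|x-T_jx\|_p\le\varepsilon.$$

**Theorem 4.2.** *Let $d\ge2$ and $0<\varepsilon\le1/3$. There are absolute constants $c,c'>0$ such that:*

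1. *if $1<p<\infty$, then $Q_p(d,\varepsilon)$ is bounded by a number depending only on $p$ and $\varepsilon$;*
2. *$c\max\{(d/\log d)^{1/3},\,1/\varepsilon\}\le Q_1(d,\varepsilon)+1\le c'd/\varepsilon^2$;*
3. *$Q_\infty(d,\varepsilon)+1\ge\frac23\big(\lfloor1/(3\varepsilon)\rfloor+1\big)^{d-1}$.*

Assertion 1 is classical and is included for comparison. The chain of maxima in Step 4 below follows an idea of Nemirovski [15].

*Proof.* **Step 1.** The upper bounds.

Let $1<p<\infty$. Start at $0$, and replace $x$ by $(x+T_jx)/2$ whenever $\|x-T_jx\|_p>\varepsilon$. Let $q\in\Gamma$ have norm at most one, and let $\delta_p$ be the modulus of convexity of $\ell_p$. Each step multiplies $\|x-q\|_p\le1$ by at most $1-\delta_p(\varepsilon)<1$, and a step is possible only if $\|x-q\|_p>\varepsilon/2$. This proves assertion 1.

The upper bound in assertion 2 is Theorem 3.5 with $m=2$ and $\alpha=1/3$.

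**Step 2.** The lower bound in $\ell_\infty^d$.

The cube $[-1,1]^{d-1}$ contains a grid of $H=(\lfloor1/(3\varepsilon)\rfloor+1)^{d-1}$ points with spacing $6\varepsilon$. Choose a grid point $a$ uniformly at random. Use (4.2) with $\eta=1$ and
$$f(y)=\min\{\|y-a\|_\infty,3\varepsilon\}.$$

Fix the seed and run the algorithm for at most $N$ evaluations against the constant function $3\varepsilon$. The open balls of radius $3\varepsilon$ about the grid points are disjoint. The $y$-components of the queries and of the output therefore meet at most $N+1$ of them.

If the ball about $a$ is not met, the true run is identical. Its output $x$ then satisfies $\|T_1x-T_2x\|_\infty=3\varepsilon$, so one residual exceeds $\varepsilon$. Thus the average success probability is at most $(N+1)/H$, which proves assertion 3.

By (4.1), the case $d=2$ gives $Q_1(2,\varepsilon)+1\ge2/(9\varepsilon)$. Lower bounds pass to higher dimensions by extending each operator as $(x,x')\mapsto(Tx,0)$. This gives the term $1/\varepsilon$ in assertion 2.

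**Step 3.** Two geodesics with a hidden common endpoint.

Fix an integer $n\ge2$, and put $b=\lceil2n^2\log(2n^2)\rceil$ and $D=nb$. By (4.1), the space $\ell_1^{2D}$ is isometric to $\mathbb R^D\times\mathbb R^D$ with the norm
$$\|(s,t)\|=\sum_{i=1}^D\max(|s_i|,|t_i|).$$
Choose $\sigma\in\{-1,1\}^D$ uniformly at random and put $q=(\sigma,0)$, so that $\|q\|=D$.

For $L\in[0,D]$, let $\lambda_i(L)$ be the projection of $L-i+1$ onto $[0,1]$, and set
$$\pi_\pm(L)=\Big(\big(\sigma_i\lambda_i(L)\big)_{i\le D},\ \big(\pm(1-\lambda_i(L))\big)_{i\le D}\Big).$$
The functions $\lambda_i$ are nondecreasing and sum to $L$. Hence $\pi_\pm(D)=q$ and
$$\|\pi_\pm(L)-\pi_\pm(L')\|=|L-L'|,\qquad\|\pi_+(L)-\pi_-(L)\|=2(D-L).$$

Let $\varphi$ be any $1$-Lipschitz function with values in $[0,D]$ and $\varphi(q)=D$. The operators $T_1=\pi_+\circ\varphi$ and $T_2=\pi_-\circ\varphi$ are then nonexpansive and fix $q$. By the triangle inequality,
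$$\max_{j=1,2}\|x-T_jx\|\ge D-\varphi(x).\tag{4.3}$$

**Step 4.** A choice of $\varphi$ that reveals $\sigma$ slowly.

Split $\{1,\dots,D\}$ into consecutive blocks $B_1,\dots,B_n$ of size $b$. For $x=(s,t)$, define
$$\Delta_r(x)=b-\frac bn-\sum_{i\in B_r}|s_i-\sigma_i|,\qquad h_r=b+\sum_{\nu=1}^r\Delta_\nu,\qquad\varphi=\max_{0\le r\le n}h_r.$$
Each $h_r$ is $1$-Lipschitz. Moreover $h_0=b$, $h_n(q)=D$, and
$$h_r\le b+rb(1-1/n)\le\min\{(r+1)b,\,D\}.$$
Thus $\varphi$ has the properties required in Step 3.

Suppose that an algorithm makes $N$ evaluations, where $N+1\le n/2$. Put
$$\varphi_k=\max_{0\le r\le k-1}h_r\le kb.$$
The maps $\pi_\pm\circ\varphi_k$ depend only on the first $k$ blocks of $\sigma$.

Consider an auxiliary run in which the $k$-th evaluation is answered with $\varphi_k$ in place of $\varphi$. Let $w_1,\dots,w_N$ be its queries and $w_{N+1}$ its output. By induction, $w_k$ depends only on the seed and the first $k-1$ blocks.

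Write $w_k=(s,t)$, and let $\bar s_i$ be the projection of $s_i$ onto $[-1,1]$. Then $|s_i-\sigma_i|\ge1-\bar s_i\sigma_i$. For $r\ge k$, the signs in $B_r$ are independent of $w_k$, so Hoeffding's inequality [13] gives
$$\mathbb P\big(\Delta_r(w_k)>0\big)\le\mathbb P\Big(\sum_{i\in B_r}\bar s_i\sigma_i>\frac bn\Big)\le e^{-b/(2n^2)}\le\frac1{2n^2}.$$

There are at most $n^2/2$ pairs $(k,r)$. With probability at least $3/4$, we therefore have $\Delta_r(w_k)\le0$ for all $k\le N+1$ and $r\ge k$. On this event $\varphi(w_k)=\varphi_k(w_k)$ for every $k$, and by induction the true run coincides with the auxiliary run. Its output satisfies $\varphi(w_{N+1})\le(N+1)b\le D/2$. By (4.3), one of its residuals is at least $D/2$.

After rescaling by $1/D$, the solution has norm one and the average success probability is at most $1/4$. Hence $Q_1(d,\varepsilon)+1>n/2$ whenever $2nb\le d$. For large $d$ we may take $n$ of order $(d/\log d)^{1/3}$. The remaining dimensions are covered by decreasing $c$. □

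TABLE 1. Number of evaluations for nonexpansive operators on $\ell_p^d$, for fixed $\varepsilon\le1/3$

| Norm | One operator [7] | Two operators |
|---|---|---|
| $1<p<\infty$ | bounded in $d$ | bounded in $d$ |
| $p=1$ | bounded in $d$ | between the orders $(d/\log d)^{1/3}$ and $d$ |
| $p=\infty$ | bounded in $d$ | at least exponential in $d$ |

In infinite dimensions, a flat norm rules out even convergence without a rate.

**Theorem 4.3.** *Let $Y$ be a separable infinite-dimensional Banach space and let $X=Y\times\mathbb R$ carry an $\eta$-flat norm. For every algorithm there are two nonexpansive operators on $X$ with $\Gamma\ne\emptyset$ such that its outputs converge strongly to a point of $\Gamma$ with probability zero. This applies to $c_0$ and, for every $\eta>0$, to a $(1+\eta)$-equivalent renorming of each infinite-dimensional $\ell_p$, $1\le p<\infty$.*

*Proof.* By Riesz's lemma, $Y$ contains unit vectors $e_1,e_2,\dots$ at mutual distances at least $1/2$. For a finite sequence $w$ of positive integers, of length $|w|$, put
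$$y_w=\sum_{k\le|w|}10^{-k}e_{w_k}.$$
If $w$ and $w'$ have length at least $k$ and first differ at position $k$, then
$$\|y_w-y_{w'}\|\ge10^{-k}\Big(\frac12-\frac29\Big).\tag{4.4}$$

For a tree $\tau$, define
$$f_\tau(y)=\inf_{w\in\tau}\big(\|y-y_w\|+10^{-|w|}\big).$$
This function is $1$-Lipschitz in $y$ and jointly Borel in $(\tau,y)$.

An infinite branch of $\tau$ gives a zero of $f_\tau$, namely the limit of $y_w$ along the branch. Conversely, suppose that $f_\tau(y)=0$. Then there are $w^n\in\tau$ with $|w^n|\to\infty$ and $y_{w^n}\to y$. By (4.4), each entry of $w^n$ is eventually constant, and the limiting entries form an infinite branch. Thus the pair (4.2) built from $f_\tau$ has a common fixed point exactly when $\tau$ has an infinite branch.

Each output of the algorithm on this pair is a Borel function of $\tau$ and the seed. The outputs converge to a common fixed point exactly when they form a Cauchy sequence and both residuals tend to zero. This is a Borel condition, so its probability $P(\tau)$ is a Borel function of $\tau$.

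The Borel set $\{\tau:P(\tau)>0\}$ is contained in the set of trees having an infinite branch. By Lemma 2.4 the inclusion is strict. Any tree in the difference gives the required pair. □

## 5. Conclusions

Strict convexity is not necessary for computing a common fixed point of noncommuting operators. On boxes in $\ell_1$, random coordinatewise relaxation replaces it, and a median step gives strong convergence for countable families under (H1)-(H3). In separable Hilbert spaces, the same median step replaces the growing sequence of shrinking projection constraints.

The result depends on the exact norm, since arbitrarily small renormings can destroy it. In $\ell_1^d$, passing from one nonexpansive operator to two has a cost that is polynomial in the dimension and cannot be avoided. We have not determined the exact exponents: in Theorem 4.2, that of $d$ lies between $1/3$ and $1$, and that of $1/\varepsilon$ lies between $1$ and $2$. Our convergence proof also does not cover general convex domains in $\ell_1$, or nonatomic $L_1$ spaces.
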